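\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}

\begin{document}

\begin{flushleft}
{\LARGE On the Universal Approximation of ReLU Networks with One Hidden Layer}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\begin{center} {\bf Abstract} \end{center}
A ReLU network with one hidden layer can approximate every continuous function on a cube. The main theorem of \citet{Huang2024} asserts this for $C^1$-functions, gives a count of the hidden units, and requires the knots to form an axis-parallel grid. We show that the grid requirement makes the theorem false as printed: it can be met only for sums of univariate functions. We prove the rest of the theorem, for all continuous functions, in the uniform norm, and with knots as close to axis-parallel as desired. One telescoping sum shows that a network multiplied by a coordinate is nearly a network, and Bernstein's variance estimate then gives universal approximation. The argument needs no univariate approximation theorem, no auxiliary ridge functions and no functional analysis.

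\ \\[-2mm]
{\bf Keywords:} ReLU network, one hidden layer, universal approximation, telescoping sum, elementary proof.

\section{Introduction}
A two-layer ReLU network with $\Theta$ hidden units computes a function
\begin{equation}\label{net}
g(\bx)=\sum_{i=1}^{\Theta}\lambda_i\sigma(\bw_i^T\bx+b_i),\qquad \sigma(u)=\max\{0,u\},
\end{equation}
which we call a \textsl{network function}. It is continuous and piecewise linear, and it bends only along the hyperplanes $\bw_i^T\bx+b_i=0$, called its \textsl{knots}. For one variable, it is clear why such functions approximate everything. For several variables it is less clear, because each knot runs through the whole domain.

\citet{Huang2024} proposed a geometric explanation. The main result of that paper, its theorem 10, makes three assertions about a $C^1$-function $f$ on $U=[0,1]^n$, where $n\ge2$.
\begin{itemize}
\item[(A)] There is a network function $\hat f$ arbitrarily close to $f$ in the 2-norm.
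\item[(B)] If this $\hat f$ has $\zeta$ linear pieces, it is realized with $\Theta\ge\zeta^{1/n}n+1$ units.
\item[(C)] The function $\hat f$ can be constructed over the grid of knots $x_i=j/M$, for some $M$.
\end{itemize}

Assertion (C) is false, so the theorem has no proof exactly as printed. We determine the functions for which it does hold, and we prove (A) and (B) for every continuous $f$, with (C) replaced by the condition that the knots are tilted arbitrarily little from a grid direction.

The idea is that tilting knots performs a multiplication. For an affine function $s$ and a small $h>0$,
\begin{equation*}
x_i\,\sigma(s)\approx\sum_{k\ge1}\big(\sigma(s-kh+hx_i)-\sigma(s-kh)\big)
\end{equation*}
on $U$, with finitely many nonzero terms and an error of at most $h$. Starting from the constant $1$ and multiplying repeatedly, one reaches all polynomials.

\subsection{Related Work}
Assertion (A) is classical \citep{Cybenko1989,Hornik1989,Leshno1993}; see \citet{Pinkus1999} for a survey. Our contribution to it is only the proof. Cybenko's method uses the Hahn--Banach theorem, the Riesz representation theorem and the Fourier transform. The shortest proofs known to us first treat one variable and then pass to several variables through exponentials or cosines \citep{Diaconis1984,Hornik1989}, or through powers of linear forms \citep{Pinkus1999,Park2022}. Section 3.3 compares them with ours and credits the ideas we borrow.

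The recent separation arguments of \citet{Monico2024} and \citet{Sung2026} also avoid functional analysis, but they use three and two hidden layers, respectively. The least number of units that realizes a given network function was studied by \citet{Dereich2021}.

\subsection{Road Map of the Paper}
\textbf{Section 2} describes the piecewise linear functions over the grid and settles assertion (C) (theorem 1). \textbf{Section 3} contains the whole proof of universal approximation (lemma 2 and theorem 2) and can be read on its own. \textbf{Section 4} adds the count of units and states the corrected form of Huang's theorem (theorem 3). \textbf{Section 5} discusses the limits of the method.

We write $|\cdot|$ for the Euclidean norm and $\be_1,\dots,\be_n$ for the coordinate vectors. Norms of functions are taken over $U$, so that $\|g\|_2\le\|g\|_\infty$.

\section{Approximation over the Standard Partition}
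This section shows that a continuous piecewise linear function over the grid is a sum of univariate functions. This fact gives both Huang's count of units and the failure of (C).

\subsection{Realization of Continuous Linear Splines}
\begin{dfn}[Piecewise linear functions over a partition]
Let $H$ be a finite set of hyperplanes. Its regions are the closed $n$-dimensional polytopes into which it cuts $U$. As in \citet{Huang2024}, $\mathfrak{K}_n(H)$ denotes the space of continuous functions on $U$ that are affine on each region. For $M\ge2$, the standard partition, or grid, is
\begin{equation*}
H_M=\big\{\{x_i=j/M\}: 1\le i\le n,\ 1\le j\le M-1\big\}.
\end{equation*}
Its regions are $\zeta=M^n$ cubes.
\end{dfn}

\begin{lem}
Every $g\in\mathfrak{K}_n(H_M)$ has the form
\begin{equation}\label{grid}
g(\bx)=g(\boldsymbol{0})+\sum_{i=1}^n\sum_{j=0}^{M-1}\lambda_{ij}\,\sigma(x_i-j/M),
\end{equation}
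and is realized with $Mn+1=\zeta^{1/n}n+1$ units.
\end{lem}
\begin{proof}
Consider the cubes that make up the slab $j/M\le x_i\le(j+1)/M$. Two of them with a common facet share a segment parallel to $\be_i$, so $g$ has the same $x_i$-slope on both. Any two cubes of the slab are joined by a chain of such pairs. Hence the $x_i$-slope is a single number $a_{ij}$ on the whole slab. Moving from $\boldsymbol{0}$ to $\bx$ one coordinate at a time gives equation \ref{grid}, with $\lambda_{ij}=a_{ij}-a_{i,j-1}$ and $a_{i,-1}=0$. The constant term costs one more unit, because $1=\sigma(x_1+1)-\sigma(x_1)$ on $U$ and the unit $\sigma(x_1)$ is already present.
\end{proof}

\begin{rmk}
This recovers lemma 10 of \citet{Huang2024}, from which the inequality in (B) is derived. The inequality describes how many units suffice. It is not a lower bound for all networks realizing $g$: the constant and the terms with $j=0$ add up to an affine function $s=\sigma(s)-\sigma(-s)$, so $(M-1)n+2$ units are also enough.
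\end{rmk}

\subsection{Limits of the Standard Partition}
\begin{thm}[Approximation over the grid]
Let $n\ge2$. A continuous $f:U\to\mathbb{R}$ is a 2-norm limit of functions in $\bigcup_M\mathfrak{K}_n(H_M)$ if and only if $f(\bx)=f_1(x_1)+\dots+f_n(x_n)$ for some continuous $f_1,\dots,f_n$. The polynomial $q(\bx)=(x_1-\frac12)(x_2-\frac12)$ satisfies
\begin{equation}\label{gap}
\|q-g\|_2\ge\frac1{12}\qquad\text{for all $M$ and all $g\in\mathfrak{K}_n(H_M)$.}
\end{equation}
\end{thm}
\begin{proof}
The function $q$ is orthogonal to every function of a single coordinate $x_i$, as one sees by integrating first over a variable among $x_1,x_2$ that differs from $x_i$. By lemma 1 it is orthogonal to $g$. Thus $\|q-g\|_2^2\ge\|q\|_2^2=1/144$, which is inequality \ref{gap}.

For the first claim, let $E_ig$ be the average of $g$ over all coordinates except $x_i$, and put $Tg=\sum_iE_ig-(n-1)\int_Ug$. The linear map $T$ is continuous in the 2-norm and fixes every function of a single coordinate. By lemma 1 it fixes each $\mathfrak{K}_n(H_M)$. So a continuous limit $f$ satisfies $f=Tf$, which has the required form. Conversely, if $f=\sum_if_i(x_i)$, replace each $f_i$ by its piecewise linear interpolant at the points $j/M$. The resulting sums lie in $\mathfrak{K}_n(H_M)$ and converge uniformly to $f$.
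\end{proof}

\begin{rmk}
The faulty step in \citet{Huang2024} is lemma 6, according to which $\mathfrak{K}_n(H)$ approximates a given $C^1$-function once all regions have small volume. The regions of $H_M$ have volume $M^{-n}$, so inequality \ref{gap} refutes it. The obstruction is an instance of the classical fact that ridge functions in finitely many fixed directions are not dense \citep{Vostrecov1961}.
\end{rmk}

\section{Approximation by Tilted Knots}
This section proves assertion (A) from one inequality between real numbers.

\subsection{Basic Principle}
\begin{lem}
Let $h>0$ and let $K$ be a positive integer. For all real $s\le Kh$ and $0\le t\le1$,
\begin{equation}\label{key}
\Big|\,t\,\sigma(s)-\sum_{k=1}^K\big(\sigma(s-kh+ht)-\sigma(s-kh)\big)\Big|\le h.
\end{equation}
\end{lem}
\begin{proof}
Put $u_k=s-kh$. Since $\sigma(u_K)=0$, telescoping gives
\begin{equation*}
t\,\sigma(s)=\sum_{k=1}^Kt\big(\sigma(u_k+h)-\sigma(u_k)\big).
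\end{equation*}
Compare the $k$th term with $\sigma(u_k+ht)-\sigma(u_k)$. Both equal $0$ if $u_k\le-h$, and both equal $ht$ if $u_k\ge0$. At most one $k$ remains, and for it both lie in $[0,h]$.
\end{proof}

\noindent
\textbf{Example}. Take $n=2$, $s=x_1$, $t=x_2$, $h=1/M$ and $K=M$. The sum in inequality \ref{key} is a network function within $1/M$ of $x_1x_2$. Its knots are vertical grid lines and one diagonal of each vertical strip. These diagonals supply the product that theorem 1 puts out of reach of the grid.

\subsection{Universal-Approximation Capability}
\begin{thm}[Universal approximation]
Every continuous $f:U\to\mathbb{R}$ is a uniform limit of network functions.
\end{thm}
\begin{proof}
Let $V$ be the uniform closure of the network functions on $U$. It is a linear space and contains $1=\sigma(x_1+1)-\sigma(x_1)$.

If $s$ is affine, lemma 2 with $t=x_i$ and $Kh\ge\max_Us$ puts $x_i\sigma(s)$ within $h$ of a network function. As $h$ is arbitrary, $x_i\sigma(s)\in V$. Multiplication by $x_i$ is linear and does not increase the uniform norm, so it maps $V$ into $V$. Hence $V$ contains every polynomial.

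We finish with the argument of \citet{Bernstein1912}. For $\bx\in U$, toss $n$ coins $M$ times each, all independently, where the $i$th coin shows heads with probability $x_i$. Let $Y_i$ be its proportion of heads, which has mean $x_i$ and variance $x_i(1-x_i)/M\le1/M$. Each outcome has a probability that is polynomial in $\bx$, so $p_M(\bx)=\mathbb{E}f(\boldsymbol{Y})$ is a polynomial. Given $\epsilon>0$, since $f$ is bounded and uniformly continuous, there is a $C$ with $|f(\by)-f(\bx)|\le\epsilon+C|\by-\bx|^2$ for all $\bx,\by\in U$. Therefore
\begin{equation*}
|p_M(\bx)-f(\bx)|\le\epsilon+C\,\mathbb{E}|\boldsymbol{Y}-\bx|^2\le\epsilon+Cn/M.
\end{equation*}
Thus $p_M\to f$ uniformly, and $f\in V$.
\end{proof}

\begin{cl}[Arbitrarily small tilt]
For $0<\delta<1$, theorem 2 remains true when all weight vectors in equation \ref{net} are required to lie in $W_\delta=\{\bw:|\bw-\be_1|<\delta\}$.
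\end{cl}
\begin{proof}
Repeat the proof with this restriction in the definition of $V$. The constant $1$ uses only the weight vector $\be_1$. If $s$ has weight vector $\bw\in W_\delta$, the sum in inequality \ref{key} uses only $\bw$ and $\bw+h\be_i$, and the latter lies in $W_\delta$ for small $h$.
\end{proof}

\subsection{Related Universal-Approximation Work}
The short proofs cited in section 1.1 have three steps.
\begin{itemize}
\item[1.] Prove a univariate theorem, by approximating $e^u$, $\cos u$ or $u^m$ with a broken line and expanding that line in ReLUs.
\item[2.] Substitute $u=\bw^T\bx+b$ and study the span of these auxiliary functions. For exponentials or cosines, show that it is an algebra that separates points. For powers, show that it contains all monomials.
\item[3.] Apply the Stone--Weierstrass theorem or the Weierstrass theorem.
\end{itemize}
Lemma 2 replaces the first two steps by a single comparison of finite sums. Of the third step, only the case of polynomials on a cube is left, and its proof is included above. Corollary 1, a known type of result \citep{Vostrecov1961,Pinkus1999}, needs no further idea.

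The closest earlier idea is differentiation with respect to a weight,
\begin{equation*}
\partial_{w_i}\phi(\bw^T\bx+b)=x_i\,\phi'(\bw^T\bx+b),
\end{equation*}
which \citet{Leshno1993} and \citet{Mhaskar1996} iterate to produce monomials. Each factor $x_i$ costs one derivative of $\phi$, so a ReLU must be smoothed first. In lemma 2, a difference in the weight is followed at once by a sum over the bias. The sum restores $\sigma$ itself, and so the step can be repeated without smoothing.

For $s\ge0$, the sum in inequality \ref{key} is also a familiar object in optimization: on each strip $(k-1)h\le s\le kh$ it is the lower envelope of \citet{McCormick1976} for the product $st$. We know of no earlier use of it to prove universal approximation.

\section{Number of Units}
This section adds assertion (B), in the strong sense that every $\Theta$ allowed by the inequality works, including the least one. The number $\zeta$ of linear pieces may be read either as the number of regions or as the number of distinct affine functions on them. The proof covers both readings. It uses the standard fact that hyperplanes in general position form more regions than a grid, which we verify directly with the moment curve.

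\begin{thm}[Corrected form of Huang's theorem 10]
Let $n\ge2$, let $f:U\to\mathbb{R}$ be continuous, and let $\epsilon>0$ and $0<\delta<1$. There are a finite set $H$ of hyperplanes with normal vectors in $W_\delta$ and a function $\hat f\in\mathfrak{K}_n(H)$ such that
\begin{equation*}
\|f-\hat f\|_2\le\|f-\hat f\|_\infty<\epsilon.
\end{equation*}
Moreover, if $\zeta$ is the number of linear pieces of $\hat f$, then $\hat f$ is realized by a two-layer ReLU network with $\Theta$ hidden units for every integer
\begin{equation}\label{count}
\Theta\ge\zeta^{1/n}n+1.
\end{equation}
\end{thm}
\begin{proof}
Corollary 1 gives a network function $g$, with $\Theta_0$ units and weight vectors in $W_\delta$, such that $\|f-g\|_\infty<\epsilon$. Let $B\subset U$ be an open ball, with center $\boldsymbol{c}$, that meets no knot of $g$. Since $\gamma=n/(n!)^{1/n}>1$, we can fix an integer $m>n$ with $\gamma(m-n)\ge\Theta_0+m$.

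\textbf{Additional knots}. For $\rho>0$, write
\begin{equation*}
P_{\bx}(\tau)=\tau^n+\sum_{i=1}^n(x_i-c_i)\tau^{i-1},\qquad s_j(\bx)=P_{\bx}(j\rho)\quad(0\le j\le m).
\end{equation*}
Each $s_j$ is affine, with weight vector $(1,j\rho,\dots,(j\rho)^{n-1})^T$. For each $n$-element set $S\subset\{1,\dots,m\}$, let $\bx_S$ be the point for which
\begin{equation*}
P_{\bx_S}(\tau)=\prod_{k\in S}\big(\tau-(k-\tfrac12)\rho\big).
\end{equation*}
As $\rho\to0$, the weight vectors tend to $\be_1$ and the points $\bx_S$ tend to $\boldsymbol{c}$. Fix $\rho$ so that they lie in $W_\delta$ and $B$, respectively. Put
\begin{equation*}
\hat f=g+\eta\sum_{j=0}^m2^j\sigma(s_j),
\end{equation*}
with $\eta>0$ so small that $\|f-\hat f\|_\infty<\epsilon$. Let $H$ be the set of knots of these $\Theta_0+m+1$ units. Then $\hat f\in\mathfrak{K}_n(H)$.

\textbf{Number of pieces}. No $s_j(\bx_S)$ is zero, and $s_{k-1}(\bx_S)$ and $s_k(\bx_S)$ have opposite signs exactly when $k\in S$. So the sets $J_S=\{j:s_j(\bx_S)>0\}$ are distinct. Near $\bx_S$, the function $\hat f$ is affine with $x_1$-slope $a+\eta\sum_{j\in J_S}2^j$, where $a$ is the $x_1$-slope of $g$ on $B$. These slopes are distinct, whence $\zeta\ge\binom mn\ge(m-n)^n/n!$ and
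\begin{equation*}
\zeta^{1/n}n+1\ge\gamma(m-n)+1\ge\Theta_0+m+1.
\end{equation*}
Every $\Theta$ satisfying inequality \ref{count} is therefore reached by appending units with output weight zero.
\end{proof}

\begin{rmk}
The additional knots serve only to meet the count and do not improve the accuracy. Here, as in \citet{Huang2024}, inequality \ref{count} relates units to pieces and does not bound either of them in terms of $\epsilon$.
\end{rmk}

\section{Discussion}
Huang's theorem holds as printed exactly when $f$ is a sum of univariate functions (lemma 1 and theorem 1). Once the grid is replaced by knots of arbitrarily small tilt, its conclusions on approximation and on the number of units hold for every continuous $f$ (theorem 3). Small regions alone do not give universal approximation. The ability to multiply by a coordinate does, and lemma 2 provides it.

The proof is constructive but uses many units, since every multiplication replaces each unit by $2K$ units. We make no claim about approximation rates or about the networks found by training. Two questions are left unanswered here.
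\begin{itemize}
\item[] \textbf{Problem 1}. Which geometric condition on a sequence of partitions should replace small volume, so as to characterize when networks with those knots approximate every continuous function?
\item[] \textbf{Problem 2}. Can successive applications of lemma 2 share their knots, so that for fixed $n$ and Lipschitz $f$ this construction uses a number of units polynomial in $1/\epsilon$?
\end{itemize}

\end{document}
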